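# Universal Approximation by Deep Networks with a Matrix Exponential Activation Function: Complex versus Real Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex weights guarantee that the logarithms needed to solve a matrix exponential network exist. We ask what they add when the data and labels are real. For $d\ge2$, we prove that the networks
$$
f(X)=W_m\exp(W_{m-1}\cdots\exp(W_1X)),\qquad W_k\in\mathbb C^{d\times d},
$$
uniformly approximate $F+\lambda I$ for every continuous map $F$ from a compact subset of $\mathbb R^{d\times d}$ to $\mathbb R^{d\times d}$ and every $\lambda>\max|F|$. The shift cannot be omitted in general. Real weights are much weaker, even with a bias in every layer. The proper maps they approximate are exactly the proper limits of diffeomorphisms, orientation preserving if $d$ is even. Our proof also shows that every continuous map from a compact subset of $\mathbb R^N$ to $\mathbb R^N$, $N\ge2$, is a uniform limit of holomorphic automorphisms of $\mathbb C^N$.

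## 1 Introduction

A basic question about a neural architecture is which functions it can approximate. When the size of each layer is fixed, all expressive power must come from depth, and the answer depends on the geometry of the activation.

For element-wise activations, much is known. ReLU networks of width $2N$ approximate all continuous maps $\mathbb R^N\to\mathbb R^N$ (Hanin & Sellke, 2017), and two more neurons suffice for very general activations (Kidger & Lyons, 2020). Width $N$ does not suffice for monotone activations (Johnson, 2019; Hwang, 2023). Geuchen et al. (2023) prove universality for narrow complex networks and show that it fails on complex inputs for holomorphic activations. However, these positive results use hidden layers with more coordinates than the input.

Without extra coordinates, one can approximate flows and diffeomorphisms (Teshima et al., 2020), often by generating a large Lie algebra of vector fields (Cuchiero et al., 2020; Cheng et al., 2023). The holomorphic counterpart is the theory of Andersén & Lempert (1992) and Forstnerič & Rosay (1993), which approximates embeddings by automorphisms of $\mathbb C^N$ under a polynomial convexity condition. For totally real manifolds of dimension less than $N$, this condition holds after a small perturbation (Løw & Wold, 2009; Kutzschebauch & Wold, 2018). Deng et al. (2026) treat real diffeomorphisms. However, these results do not cover arbitrary continuous maps of an $N$-dimensional cube in $\mathbb C^N$.

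The matrix exponential was used as a layer by Fischbacher et al. (2020). Gai & Zhang (2024) composed such layers and fitted two matrix pairs with three weight matrices in closed form. They pass from $\mathbb R$ to $\mathbb C$ so that solutions exist. They also observe that the Hadamard square $X\circ X$ is not a polynomial in $X$, and suggest that the matrix exponential may be less nonlinear than element-wise activations.

In this paper, we ask whether the passage to $\mathbb C$ changes which real functions these networks can approximate. With complex weights they are universal up to a constant shift, although each layer has only as many entries as the input. With real weights, no depth approximates $X\circ X$ on $[-1,1]^{d\times d}$ better than a constant, in the maximum-entry norm. The main new step is to approximate any continuous real map of a cube by an embedding with polynomially convex image.

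That step builds on two known ideas. The first is to attach totally real discs along Legendrian submanifolds (Eliashberg, 1990; Forstnerič & Kozak, 2003). The second is to approximate by Legendrians using zigzags (see Murphy, 2012; Cieliebak & Eliashberg, 2012). We prove the versions that we need.

## 2 Preliminary

Let $d\ge2$, $N=d^2$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$. We identify the matrix space $M_d(\mathbb F)$ with $\mathbb F^N$, with Euclidean norm $|\cdot|$. A *network* over $\mathbb F$ is a map
$$
f(X)=W_m\exp(W_{m-1}\cdots\exp(W_1X)),\qquad W_k\in M_d(\mathbb F),\quad m\ge1. \tag{1}
$$
A *biased network* has $W_k(\cdot)+B_k$ in place of each $W_k(\cdot)$.

A map is *reachable on* a compact set $C$ if it is a uniform limit on $C$ of biased networks. It is *reachable* if this holds on every compact set. If $g$ is reachable on $C$ and $h$ is reachable on $g(C)$, then $h\circ g$ is reachable on $C$: approximate $h$ first and $g$ afterwards.

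Write $L_AX=AX$, $R_AX=XA$, $\operatorname{ad}A=L_A-R_A$ and $\varphi(x)=(1-e^{-x})/x$. The following facts are standard (Higham, 2008).

**Proposition 1.** *The derivative of $\exp$ at $A$ is $e^A\varphi(\operatorname{ad}A)$. It is singular exactly when $A$ has eigenvalues $\lambda\ne\mu$ with $e^\lambda=e^\mu$. On matrices with no eigenvalue in $(-\infty,0]$, the principal logarithm is continuous and takes real matrices to real matrices.*

For real $A$, the determinant of this derivative is nonnegative. Indeed, $\varphi>0$ on $\mathbb R$, and the non-real eigenvalues of $\operatorname{ad}A$ come in conjugate pairs.

The *polynomial hull* $\widehat S$ of a compact set $S\subset\mathbb C^N$ consists of the points $z$ with $|P(z)|\le\max_S|P|$ for every polynomial $P$. The set $S$ is *polynomially convex* if $\widehat S=S$. We use two classical theorems (see Stout, 2007; Rosay, 2006), and abbreviate "plurisubharmonic" to "psh".

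**Proposition 2 (Oka–Weil).** *A function holomorphic near a polynomially convex compact set is a uniform limit of polynomials on some neighbourhood of that set.*

**Proposition 3 (Rossi's local maximum principle).** *Let $H=\widehat S\setminus S$.*

*(a) A smooth strictly psh function defined near $a\in H$ cannot have a local maximum on $H$ at $a$.*

*(b) If $O\subset H$ is nonempty and relatively open, and $\psi$ is smooth and psh near $\overline O$, then $\max_{\overline O}\psi$ is attained on $\overline O\setminus O$.*

The usual form of Rossi's theorem excludes a strict local maximum on $H$ of the modulus of an entire function. Applying it to the exponential of the Levi polynomial gives (a). Applying (a) to $\psi+\epsilon|z|^2$ gives (b).

## 3 Main result

Consider first a real polynomial $F$ of one variable. Its perturbation $F(x)+\mathrm i\epsilon x$ is injective on $\mathbb R$ and has nonzero derivative there. Thus a fold in $\mathbb R$ can be replaced by a narrow turn in $\mathbb C$.

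In several variables, the same formula fails. For $F(x)=(x_2,x_1^2+x_2^2)$, the complex Jacobian of $F(x)+\mathrm i\epsilon x$ vanishes at $(-\epsilon^2/2,0)$. We will instead choose an imaginary part adapted to $F$, after adding small zigzags to the real part.

**Theorem 1.** *Let $C\subset M_d(\mathbb R)$ be compact and $F:C\to M_d(\mathbb R)$ continuous. If no $F(X)$ has an eigenvalue in $(-\infty,0]$, then $F$ is a uniform limit on $C$ of networks (1) with complex weights. In particular, for arbitrary continuous $F$ and any $\lambda>\max_C|F|$, the map $F+\lambda I$ is such a limit.*

The answer changes when the inputs range over the same field as the weights. Recall that $F$ is *proper* if $|F(X)|\to\infty$ as $|X|\to\infty$.

**Theorem 2.** *Let $F:M_d(\mathbb F)\to M_d(\mathbb F)$ be continuous and proper.*

*(a) For $\mathbb F=\mathbb R$, the map $F$ is reachable if and only if it is a locally uniform limit of diffeomorphisms of $M_d(\mathbb R)$, which must preserve orientation when $d$ is even.*

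*(b) For $\mathbb F=\mathbb C$, the map $F$ is reachable if and only if it is a holomorphic automorphism.*

Lemmas 1–3 reduce Theorem 1 to a geometric statement, Theorem 3 below. The first uses the same device as Gai & Zhang (2024): a scalar matrix can be pulled out of an exponential.

**Lemma 1.** *If $h$ is reachable on $C$, then $\exp(h)$ is a uniform limit on $C$ of networks without biases.*

*Proof.* Let $\mathcal T$ be the set of continuous $h:C\to M_d(\mathbb F)$ such that $\exp(ch)$ is a uniform limit of networks (1) for every $c\in\mathbb F$. This set is closed and contains the identity map. It is stable under $h\mapsto ch$ and $h\mapsto W\exp(h)$. It is also stable under translations, because as $\epsilon\to0$,
$$
e^{-c/\epsilon}\exp\Big(\frac c\epsilon(I+\epsilon B)e^{\epsilon h}\Big)
=\exp\Big(c\,\frac{(I+\epsilon B)e^{\epsilon h}-I}{\epsilon}\Big)\longrightarrow\exp(c(h+B)).
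$$
Finally, $Wh=\lim_{\epsilon\to0}(We^{\epsilon h}-W)/\epsilon$. Hence $\mathcal T$ contains all biased networks and their limits. ∎

**Lemma 2.** *Let $\Phi_s:C\to M_d(\mathbb F)$, $s_0\le s\le s_1$, solve $\partial_s\Phi_s=v_s\circ\Phi_s$ and take values in an open set $U$. Suppose that $v$ is $C^1$ on $[s_0,s_1]\times U$ and that each $v_s$ is a uniform limit on $U$ of polynomial vector fields over $\mathbb F$. If $\Phi_{s_0}$ is reachable on $C$, so is $\Phi_{s_1}$.*

*Proof.* Let $\mathcal D$ consist of the polynomial fields $v$ for which, on every compact set, there are reachable maps $\mathrm{id}+sv+o(s)$ as $s\downarrow0$, with uniform error. By composition, $\mathcal D$ is a convex cone.

The lemma holds whenever each $v_s$ is a limit of fields in $\mathcal D$. Indeed, approximate $v$ by a $\mathcal D$-valued field that is piecewise constant in $s$, and apply Euler's method. Gronwall's inequality controls both errors. So it suffices to show that $\mathcal D$ contains every polynomial field.

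Put $\mathfrak g=\{v:\mathbb Fv\subset\mathcal D\}$. On each compact set, the short-time flows of fields in $\mathfrak g$ are reachable in both time directions. The commutator of two such flows at time $\sqrt s$ is $\mathrm{id}+s[v,w]+o(s)$. Thus $\mathfrak g$ is a Lie algebra over $\mathbb F$.

*Degrees zero and one.* Constant fields and all $L_A$ clearly lie in $\mathfrak g$. The map
$$
\varphi(\operatorname{ad}A)X=\lim_{\epsilon\to0}e^{-A}(e^{A+\epsilon X}-e^A)/\epsilon
$$
is reachable, and $\varphi(s\operatorname{ad}A)=\mathrm{id}-\frac s2\operatorname{ad}A+O(s^2)$. Hence $R_A\in\mathfrak g$. For the matrix unit $E=E_{12}$,
$$
\varphi(\sqrt s\operatorname{ad}E)\,\varphi(-\sqrt s\operatorname{ad}E)=\mathrm{id}+\tfrac s{12}(\operatorname{ad}E)^2=\mathrm{id}-\tfrac s6L_ER_E .
$$
Conjugating by left multiplication with $\operatorname{diag}(c,1,\dots,1)$ multiplies $L_ER_E$ by any $c\neq0$. So $L_ER_E\in\mathfrak g$. Since $\mathfrak{sl}_d$ is simple, brackets with left and right multiplications give $L_AR_B\in\mathfrak g$ for all traceless $A,B$. Together with the $L_A$ and $R_B$, these span all linear fields on $\mathbb F^N$.

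*Degree two.* The expansion $(e^{csX}-I)/(cs)=X+\frac{cs}2X^2+O(s^2)$ shows that $X^2\in\mathfrak g$. As a $\mathfrak{gl}_N$-module, the space of homogeneous quadratic fields is the sum of two non-isomorphic irreducible modules. They are the divergence-free fields and the fields $\ell(X)X$ with $\ell$ a linear form. The field $X^2$ has divergence $2d\operatorname{tr}X$ and is not of the second kind. It therefore generates both modules.

*Higher degrees.* Use coordinates $z_1,\dots,z_N$, and let $\mathcal E=\sum z_j\partial_j$. Suppose that $\mathfrak g$ contains all homogeneous fields of degree $k\ge2$. For $|\alpha|=k$ and $j\ne l$,
$$
[z_j\mathcal E,\,z^\alpha\partial_l]=(k-1)z_jz^\alpha\partial_l,\qquad
[z_l\partial_j,\,z_jz_l^k\partial_l]=z_l^{k+1}\partial_l-z_jz_l^k\partial_j .
$$
The first identity gives every monomial field of degree $k+1$ except the fields $z_l^{k+1}\partial_l$. The second then gives those. ∎

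The next argument is the rescaling method of Andersén–Lempert theory.

**Lemma 3.** *Let $C\subset M_d(\mathbb F)$ be compact and convex with $0\in C$. Let $G$ be a smooth diffeomorphism from a neighbourhood of $C$ onto an open subset of $M_d(\mathbb F)$. If $\mathbb F=\mathbb R$, assume that $\det DG>0$. If $\mathbb F=\mathbb C$, assume that $G$ is holomorphic and $G(C)$ is polynomially convex. Then $G$ is reachable on $C$.*

*Proof.* We may assume $G(0)=0$. The map $T=DG(0)$ is a product of exponentials of linear fields, so it is reachable. Put $\Phi_s(x)=T^{-1}G(sx)/s$ and $\Phi_0=\mathrm{id}$.

Fix an open ball $B\supset C$ centred at $0$. For small $r>0$ and $0\le s\le r$, the map $\Phi_s$ is $C^1$-close to the identity on $3B$. In particular it is injective there, $\Phi_s(3B)\supset2B$, and $\Phi_s(C)\subset B$. The fields $(\partial_s\Phi_s)\circ\Phi_s^{-1}$ are smooth on $2B$, and holomorphic if $\mathbb F=\mathbb C$. They are therefore limits of polynomials on $B$. By Lemma 2, $G(rx)=rT\Phi_r(x)$ is reachable on $C$.

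The maps $G(e^sx)$, $\ln r\le s\le0$, take $C$ into $G(C)$ and follow the field $v(z)=DG(G^{-1}z)\,G^{-1}z$. This field is a limit of polynomials near $G(C)$, by the Weierstrass theorem or Proposition 2. Apply Lemma 2 again. ∎

It remains to construct enough maps $G$. Here $N$ need not be a square.

**Theorem 3.** *Let $N\ge2$, let $Q=[-a,a]^N$, let $F:Q\to\mathbb R^N$ be continuous, and let $\epsilon>0$. There is a biholomorphic map $G$ from a neighbourhood of $Q$ in $\mathbb C^N$ onto an open subset of $\mathbb C^N$ such that $|G-F|<\epsilon$ on $Q$ and $G(Q)$ is polynomially convex.*

We need three more lemmas. The first provides a periodic zigzag whose slope stays close to a prescribed number $c$.

**Lemma 4.** *Given $\Gamma,\eta>0$, there are real-analytic functions $P(\theta)$, $K(\theta,c)$, $Z(\theta,c)$ of real variables such that $P-\theta$, $K$ and $Z$ are $2$-periodic in $\theta$, and $Z_\theta=KP'$. Moreover, for $|c|\le\Gamma$, we have $|K-c|<\eta$, and $\theta\mapsto(P,K,Z)$ is an injective immersion.*

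*Proof.* Choose a smooth immersed plane arc $(P_0,k_0)$ on $[0,1]$ with these properties:

- It equals $(\theta,0)$ near the endpoints, $0<P_0<1$ on $(0,1)$, and $|k_0|<\eta/(2\Gamma+1)$.
- It has finitely many self-intersections $\theta<\theta'$, and $\int_\theta^{\theta'}k_0\,dP_0\ne0$ at each.
- It satisfies $\int_0^1k_0\,dP_0=1$.

To obtain it, let an arc in general position wind clockwise around a small disc until the total integral exceeds $1$. Each loop contains an interval with $P_0'\neq0$ and no self-intersections. Small generic bumps of $k_0$ on these intervals make all loop integrals nonzero. Then divide $k_0$ by the total integral.

Extend $P_0$ to $P$ by $P(\theta+1)=P(\theta)+1$. Define the $2$-periodic function
$$
K(\theta,c)=\begin{cases}c+(\Gamma+1-c)\,k_0(\theta),&0\le\theta\le1,\\ c-(\Gamma+1+c)\,k_0(\theta-1),&1\le\theta\le2.\end{cases}
$$
Since $\int_0^2K\,dP=0$, the function $Z=\int_0^\theta K\,dP$ is periodic. For $|c|\le\Gamma$, both coefficients of $k_0$ have modulus in $[1,2\Gamma+1]$. Thus $|K-c|<\eta$ and the curve is immersed. Two distinct parameters with equal $(P,K)$ lie in the same unit interval and come from a self-intersection of the arc. Their $Z$-values differ by a nonzero multiple of its loop integral. So the curve is injective.

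Finally, write $K=K_0+cK_1$. Approximate $P-\theta$, $K_0$ and $K_1$ in $C^1$ by trigonometric polynomials. Subtract small constants to restore $\int_0^2K_0\,dP=\int_0^2K_1\,dP=0$, and redefine $Z$. Since $P-\theta$ is periodic, injectivity need only be checked on a fixed compact interval. Injective immersions of that interval form a $C^1$-open set, so all the properties persist, uniformly for $|c|\le\Gamma$. ∎

Put $n=N-1$ and write points of $\mathbb R^N$ as $(t,\xi)\in\mathbb R\times\mathbb R^n$. The next lemma approximates $F$ by a map whose slices $t=\mathrm{const}$ lift to embedded Legendrian submanifolds.

**Lemma 5.** *For $Q,F,\epsilon$ as in Theorem 3, there are real-analytic maps $u:\mathbb R^N\to\mathbb R$ and $q,p:\mathbb R^N\to\mathbb R^n$ such that:*

*(i) $|(u,q)-F|<\epsilon$ on $Q$;*

*(ii) $\partial_{\xi_j}u=p\cdot\partial_{\xi_j}q$ on $\mathbb R^N$, for every $j$;*

*(iii) for each $|t|\le a$, the map $\xi\mapsto(u,q,p)$ is an injective immersion of $[-a,a]^n$.*

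*Proof.* We may assume that $F=(F_0,F_1)$ is polynomial, with values in $\mathbb R\times\mathbb R^n$. Define
$$
c_j(t,p)=p\cdot\partial_{p_j}F_1(t,p)-\partial_{p_j}F_0(t,p),\qquad 1\le j\le n.
$$
Let $\Gamma>0$ bound all $|c_j|$ on $[-a-1,a+1]^N$, and take $P,K,Z$ from Lemma 4. We choose $\eta$ small and then $M$ large. Constants in $O(\cdot)$ do not depend on $M$. Put
$$
\theta_j=M^j\xi_j,\qquad p_j=M^{-j}P(\theta_j)=\xi_j+O(1/M).
$$
With $c$ and its derivatives evaluated at $(t,p)$, set
$$
h=\sum_lM^{-l}Z(\theta_l,c_l),\qquad
k_j=K(\theta_j,c_j)+\sum_lM^{-l}Z_c(\theta_l,c_l)\,\partial_{p_j}c_l, \tag{2}
$$
$$
q=F_1(t,p)+c-k,\qquad u=F_0(t,p)+p\cdot(c-k)+h .
$$
On $Q$ we have $h=O(1/M)$ and $|c_j-k_j|<\eta+O(1/M)$. This gives (i). For fixed $t$, the chain rule gives $dh=k\cdot dp$. Hence
$$
du-p\cdot dq=-c\cdot dp+(c-k)\cdot dp+k\cdot dp=0,
$$
which is (ii).

For fixed $t$, the change of variables $(p,k,h)\mapsto(p,q,u)$ is a diffeomorphism. So it suffices to prove (iii) for $\xi\mapsto(p,k,h)$.

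Since $Z_\theta=KP'$, the plane curve $(P,K)$ is immersed. By compactness and periodicity, there is $\kappa>0$ such that the following holds for $|c|\le\Gamma$. First, $|P'|+|K_\theta|\ge\kappa$. Second, if $P(\theta)=P(\theta')$ and $\delta=|\theta-\theta'|$, then
$$
\delta\le1/\kappa,\qquad |\Delta K|+|\Delta Z|\ge\kappa\delta,\qquad |\Delta K|\ge\kappa\delta\ \text{ if }\delta\le\kappa. \tag{3}
$$
Here $\Delta$ is the difference between the values at $\theta$ and $\theta'$, with the same $c$.

*Immersion.* Suppose that a tangent vector $\dot\theta$ gives $\dot p=\dot k=0$. Then $P'(\theta_j)\dot\theta_j=0$ and $\dot c=0$. By (2), $K_\theta(\theta_j,c_j)\dot\theta_j=O(|\dot\theta|/M)$. Thus $\kappa|\dot\theta_j|=O(|\dot\theta|/M)$ for all $j$, and so $\dot\theta=0$.

*Injectivity.* Suppose that $\xi\ne\xi'$ give the same $(p,k,h)$. They give the same $c$, so (3) applies in every coordinate. Put $\delta_l=|\theta_l-\theta_l'|$, and choose $j$ with
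$$
\mu:=\max_lM^{-l}\delta_l=M^{-j}\delta_j>0 .
$$
Equality of the values of $k$ gives $|\Delta K_l|=O(\mu)$ for all $l$, by (2). In particular, $|\Delta K_j|\le\kappa\delta_j/2$. Then (3) yields
$$
\kappa<\delta_j\le1/\kappa,\qquad M^{-j}|\Delta Z_j|\ge\kappa\mu/2 .
$$
For $l>j$, boundedness of $Z$ gives $M^{-l}|\Delta Z_l|=O(M^{-j-1})=O(\mu/M)$. For $l<j$, we have $\delta_l\le M^l\mu\le1/(\kappa M)\le\kappa$. Hence $\delta_l\le|\Delta K_l|/\kappa=O(\mu)$, and again $M^{-l}|\Delta Z_l|=O(\mu/M)$. So the $j$-th term of $\Delta h=\sum_lM^{-l}\Delta Z_l$ exceeds all the others together. This contradicts $\Delta h=0$. ∎

The last lemma is a criterion for polynomial convexity.

**Lemma 6.** *Let $S\subset\mathbb C^N$ be compact. Let $(\tau,\zeta)\in\mathbb C\times\mathbb C^n$ be holomorphic coordinates near $S$ that are real on $S$. Let $\rho:\mathbb C^N\to\mathbb R$ be smooth, with $e^\rho$ strictly psh. Suppose that $\rho=\tau$ on $S$ and that, for some $A>0$,*
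$$
\rho\ge\operatorname{Re}\tau-A|\operatorname{Im}\tau|\quad\text{near }S. \tag{4}
$$
*Then $S$ is polynomially convex.*

*Proof.* Suppose that $H=\widehat S\setminus S$ is nonempty, and let $t^*=\max_{\overline H}\rho$. By Proposition 3(a) for $e^\rho$, every maximum point lies in $S$. In particular, $\tau=t^*$ at those points.

Choose a bounded open set $\Omega\supset S$ such that the coordinates exist and (4) holds near $\overline\Omega$. By (4), a point of $\overline H\cap\overline\Omega$ with $\tau=t^*$ is a maximum point, so it lies in $S$. Hence the compact set $\tau(\overline H\cap\partial\Omega)$ misses the closure of some open disc $D$ centred at $t^*$.

Let $O=H\cap\Omega$ and $T=\tau(\overline O)$. We claim that $T\cap D\subset\mathbb R$. Every boundary point $w$ of $T$ lies in $\tau(\overline O\setminus O)$. Otherwise, for $w'\notin T$ close to $w$, the function $|\tau-w'|^{-2}$ would violate Proposition 3(b). Since $\overline O\setminus O\subset S\cup(\overline H\cap\partial\Omega)$, we get $\partial T\cap D\subset\mathbb R$. So each component of $D\setminus\mathbb R$ is contained in $T$ or disjoint from it. Both components meet the sector $\{\operatorname{Re}w-A|\operatorname{Im}w|>t^*\}$, which misses $T$ by (4). This proves the claim.

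The relatively open set $O'=O\cap\tau^{-1}(D)$ is nonempty, since $H$ accumulates at the maximum points. The function $\tau$ is real on $\overline{O'}$, and $\overline{O'}\setminus O'\subset S\cup\tau^{-1}(\partial D)$. Given $z\in O'$, consider the psh function
$$
\psi=|\operatorname{Im}\zeta|^2-b\operatorname{Re}\big[(\tau-\tau(z))^2\big].
$$
For large $b$, it is nonpositive on $\overline{O'}\setminus O'$. Proposition 3(b) gives $\operatorname{Im}\zeta(z)=0$. Thus the strictly psh function $|\operatorname{Im}\tau|^2+|\operatorname{Im}\zeta|^2$ vanishes on all of $O'$. This contradicts Proposition 3(a). ∎

**Proof of Theorem 3.** Take $u,q,p$ from Lemma 5. For small $\beta>0$, the map
$$
G=\Big(u+\mathrm i\beta\big(t-\tfrac12|p|^2\big),\ q-\mathrm i\beta p\Big)
$$
satisfies $|G-F|<\epsilon$ on $Q$. It is real-analytic, so it extends holomorphically to a neighbourhood of $Q$. For $(z_0,z')\in\mathbb C\times\mathbb C^n$, put
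$$
\rho=\frac{\operatorname{Im}z_0}{\beta}+\frac{|\operatorname{Im}z'|^2}{2\beta^2}.
$$
Then $\rho\circ G=t$ at real points. The Levi form of $\rho$ is nonnegative and degenerate only along the $z_0$-axis, on which $\partial\rho\ne0$. So $e^\rho$ is strictly psh.

The value $G(t,\xi)$ determines $t$ and $(u,q,p)$. By (iii), $G$ is injective on $Q$.

Next let $J=q_\xi-\mathrm i\beta p_\xi$. Differentiating (ii) shows that $p_\xi^Tq_\xi$ is symmetric. Hence
$$
J^*J=q_\xi^Tq_\xi+\beta^2p_\xi^Tp_\xi,
$$
which is positive definite on $Q$ by (ii) and (iii). So the vectors $\partial_{\xi_j}G$ are independent over $\mathbb C$. By (ii), they are annihilated by the complex-linear form $\ell=dz_0-p\cdot dz'$, whereas $\operatorname{Im}\ell(\partial_tG)=\beta$. Thus $DG$ is invertible on $Q$, and $G$ is biholomorphic near $Q$.

It remains to check (4) for $(\tau,\zeta)=G^{-1}$. Let $(t,\xi)$ be real and near $Q$, let $y\in\mathbb R^n$ be small, and let a dot denote $y\cdot\partial_\xi$. Up to $O(|y|^3)$, the imaginary part of $G(t,\xi+\mathrm iy)$ is
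$$
\Big(\beta\big(t-\tfrac12|p|^2\big)+\dot u+\tfrac\beta2\big(|\dot p|^2+p\cdot\ddot p\big),\ \ -\beta p+\dot q+\tfrac\beta2\ddot p\Big).
$$
Using $\dot u=p\cdot\dot q$, we obtain
$$
\rho(G(t,\xi+\mathrm iy))=t+\frac{|Jy|^2}{2\beta^2}+O(|y|^3)\ge t .
$$
Replacing $t$ by $t+\mathrm is$ changes the left side by $O(|s|)$. This proves (4), and Lemma 6 applies to $S=G(Q)$. ∎

**Proof of Theorem 1.** By Proposition 1, $\log F$ is continuous and real on $C$. Extend it continuously to a cube $Q\supset C$. By Theorem 3 and Lemma 3, it is reachable on $Q$ over $\mathbb C$. By Lemma 1, $F=\exp(\log F)$ is a uniform limit on $C$ of networks (1). For the last assertion, all eigenvalues of $F+\lambda I$ have positive real part. ∎

Note that the shift cannot be omitted. Let $C$ be the unit ball, and let $F$ be a nonlinear map with $F(X)=X$ near $0$. A network $f$ sufficiently close to $F$ has $m\ge2$ and has an invertible value. Then $W_m$ is invertible, and so is every value of $f$. However, $X\mapsto X(e_1+\mathrm ie_2)$ is a real-linear isomorphism from the real matrices supported in the first two columns onto $\mathbb C^d$. By Brouwer's theorem, $f(X)(e_1+\mathrm ie_2)=0$ for some $X$, a contradiction.

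Note also that every polynomial field on $\mathbb C^N$, $N\ge2$, is a finite sum of complete holomorphic fields (Andersén & Lempert, 1992; Forstnerič & Rosay, 1993). Thus Lemmas 2 and 3 hold with automorphisms in place of biased networks, and Theorem 3 gives the following.

**Corollary 1.** *For $N\ge2$, every continuous map from a compact subset of $\mathbb R^N$ to $\mathbb R^N$ is a uniform limit of holomorphic automorphisms of $\mathbb C^N$.*

We turn to Theorem 2. The usual obstructions for narrow networks use activations that are limits of injective maps, and $\exp$ is not such a limit (see Section 4). We use instead that each critical point of $\exp$ lies on an unbounded curve along which $\exp$ is constant.

**Lemma 7.** *Let $f$ be a biased network over $\mathbb F$ with invertible weights. Let $U\subset M_d(\mathbb F)$ be bounded and open, and let $D$ be an open convex set disjoint from $f(\partial U)$. Then $f$ maps each component of $U\cap f^{-1}(D)$ diffeomorphically onto $D$.*

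*Proof.* Let $A$ be a critical point of $\exp$. By Proposition 1, there are nonzero complex vectors $v,w$ with $Av=\lambda v$ and $w^TA=\mu w^T$, where $\lambda\ne\mu$ and $e^\lambda=e^\mu$. Then $w^Tv=0$. The matrix $E=vw^T$ is nilpotent, commutes with $e^A$, and satisfies $[A,E]=(\lambda-\mu)E$.

If $\mathbb F=\mathbb C$, put $T=E$. If $\mathbb F=\mathbb R$, put $T=E+\overline E$. In the real case, $E$ and $\overline E$ are eigenvectors of $\operatorname{ad}A$ with opposite nonzero eigenvalues, so $[A,T]\neq0$. Also $Tv=\bar c\,\bar v$ and $T\bar v=cv$, where $c=w^T\bar v$. Since $v$ and $\bar v$ span a space containing the range of $T$, we get $T^3=|c|^2T$.

In both cases, $T$ has real spectrum and commutes with $e^A$ but not with $A$. So the curve $A(s)=e^{sT}Ae^{-sT}$, $s\in\mathbb R$, is nonconstant and satisfies $e^{A(s)}=e^A$. Its entries are linear combinations of functions $s^ke^{bs}$ with $b$ real. It is therefore unbounded.

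Fix $Y\in D$. The set $S=U\cap f^{-1}(Y)$ is compact. Suppose that it contains a critical point of $f$. Write $f=h\circ\exp\circ g$, where this exponential is the first one that is critical at the image $A=g(X)$ of some $X\in S$. Then $Dg$ is invertible near $S$. Lift $A(s)$ by solving
$$
X'(s)=Dg(X(s))^{-1}A'(s),\qquad X(0)=X.
$$
The lift satisfies $f(X(s))=Y$, so it cannot meet $\partial U$ and stays in $S$. It therefore exists for all $s$. Thus the compact set $g(S)$ contains an unbounded curve, a contradiction.

Hence $f:U\cap f^{-1}(D)\to D$ is a proper local diffeomorphism. Each component covers the simply connected set $D$, and the lemma follows. ∎

**Proof of Theorem 2.** Sufficiency follows from Lemma 3 applied to balls. For odd $d$, the real network $X\mapsto-X$ supplies the other orientation. Over $\mathbb C$, automorphisms preserve polynomial convexity.

Conversely, let $F$ be proper and reachable, and write $B_R$ for the open ball of radius $R$. Given $R$, choose $r>1+\max_{\overline B_R}|F|$. Then choose $R'>R$ with $|F|>r+1$ on $\partial B_{R'}$. Approximate $F$ on $\overline B_{R'}$, with arbitrarily small error less than $1$, by a biased network $f$. After a perturbation, its weights are invertible. Lemma 7 with $U=B_{R'}$ and $D=B_r$ shows that $f$ embeds a neighbourhood of $\overline B_R$.

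Over $\mathbb R$, the restriction $f|_{\overline B_R}$ extends to a diffeomorphism of $\mathbb R^N$ (Palais, 1960). If $d$ is even, it preserves orientation, because $\det L_W=(\det W)^d>0$ and $\det D\exp\ge0$. This proves (a).

Over $\mathbb C$, the map $F$ is holomorphic and proper, so its Jacobian is not identically zero. On each ball it is a limit of injective holomorphic maps, so it is injective by Hurwitz's theorem. Its image is open and closed. This proves (b). ∎

## 4 Results on element-wise functions

We now compare the matrix exponential with element-wise activations. For a continuous function $\sigma:\mathbb R\to\mathbb R$, let $\sigma[X]$ be obtained by applying $\sigma$ to each entry. By Theorem 1, complex networks with an output bias approximate $\sigma[X]$ on every compact set of real matrices.

**Corollary 2.** *The map $\sigma[X]$ is reachable over $\mathbb R$ if and only if $\sigma$ is monotone. For $X\circ X$ on $[-1,1]^{d\times d}$, the smallest maximum-entry error of a real biased network of any depth is $1/2$, and a constant attains it.*

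*Proof.* A nondecreasing $\sigma$ is a locally uniform limit of increasing diffeomorphisms, so Lemma 3 applies. Multiplication by $-I$ handles nonincreasing $\sigma$.

If $\sigma$ is not monotone, then after possibly changing its sign there is an interval $[a,b]$ with
$$
m_0:=\min_{[a,b]}\sigma<m_1:=\min\{\sigma(a),\sigma(b)\}.
$$
Suppose that $f$ has maximum-entry error less than $\gamma=(m_1-m_0)/2$ on $[a,b]^N$. We may assume that its weights are invertible. Take $U=(a,b)^N$ and $D=(-\infty,m_0+\gamma)^N$. Then $f(\partial U)$ misses $D$, while $f(U)$ meets $D$. Lemma 7 gives $f(U)\supset D$, although $f(U)$ is bounded. So the error is at least $\gamma$. For $\sigma(x)=x^2$ on $[-1,1]$, we have $\gamma=1/2$, and the matrix with all entries $1/2$ attains this error. ∎

In particular, real biased matrix exponential networks approximate ReLU and sigmoid layers. The converse fails at equal size. A real element-wise network of width $d^2$ with a continuous monotone activation is a limit of diffeomorphisms, even with arbitrary $d^2\times d^2$ weights. But $\exp$ takes the same value at the two regular points $\frac\pi2(E_{12}-E_{21})$ and $\frac{5\pi}2(E_{12}-E_{21})$. By degree theory, every continuous map sufficiently close to $\exp$ near these points is non-injective. In this sense the matrix exponential is strictly more nonlinear than ReLU or sigmoid.

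## 5 Conclusion

We have shown that the field of the weights decides whether matrix exponential networks are universal on real data. Complex weights approximate every continuous real matrix map up to a fixed shift. Among proper maps, real weights approximate only limits of diffeomorphisms. Our proofs give no useful bound on the depth or on the size of the weights. They also leave open whether every continuous complex-valued map of real matrices is reachable.
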